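# Bandwidth Constraints of a Disturbance Observer for Stable Plants: Exact under Time-Delay, Asymptotically Exact under Roll-off

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

*This paper determines how wide the attenuation band of a linear disturbance observer (DOB) can be when the plant is stable and scalar. The inner-loop sensitivity must be at most α < 1 up to a frequency $w_\beta$, and at most M > 1 everywhere. The known constraints, which come from the Bode and Poisson integrals, are only necessary. For a minimum-phase plant with delay τ, it is shown that the exact constraint is $\tau w_\beta\le\kappa(\alpha,M)$, where κ is determined by the end values of a Coulomb spheroidal function. If the loop gain must also stay below $\delta(w_\gamma/w)^n$ above $w_\gamma$, this roll-off acts as an extra delay $2\Lambda/(\pi w_\gamma)$, where $\Lambda=n+\log((M-M^{-1})/\delta)$. For fixed α and M, the resulting bandwidth formula has relative error $O(\Lambda^{-2})$. In the delay-free case, the earlier bound is too large by a factor of order Λ. An exact test is also given for a delay combined with simple right half plane zeros. The upper bounds hold for every linear DOB with a stable inner-loop. For the nominal plant, they are approached by stable rational filters of unrestricted order when the observer's model includes the delay and the zeros.*

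## 1. INTRODUCTION

A DOB estimates disturbances and model errors from the input and output of a plant, and cancels them in an inner feedback loop [1,2]. Its low pass filter (LPF) decides the frequency range in which the cancellation works. A wide range is desirable, but it competes with the sensitivity peak and with the high frequency roll-off.

Sariyildiz and Ohnishi [3] quantified this competition by applying the integral trade-offs of Freudenberg and Looze [4,5]. Let the sensitivity be at most α up to $w_\beta$ and at most M everywhere. Let the loop gain be at most $\delta(w_\gamma/w)^n$ above $w_\gamma$, with n ≥ 2. The bandwidth constraint in their Theorem 1, for minimum-phase plants, is

$$\frac{w_\beta}{w_\gamma}\le\frac{\log M+\frac{3\delta}{2(n-1)}}{\log(M/\alpha)}. \tag{1}$$

Their Theorem 2, for a delay τ, gives

$$w_\beta\le\frac{R\log M+\frac{3\pi\delta}{4\tau}}{\log(M/\alpha)}, \tag{2}$$

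where R is a radius beyond which the loop gain is small. Their Theorem 3 treats a right half plane (RHP) zero. They report that these bounds are conservative, most severely for the delay.

Other DOB studies address robust stability for fast filters [6], sensitivity integrals of observers that contain delays [7], and the globally optimal time constant of a filter of fixed shape [8]. They do not give the largest bandwidth over all filters. In $H^\infty$ theory, two-level sensitivity bounds for rational plants lead to Nevanlinna–Pick interpolation [9]. For delay plants, Sarason's theorem [10] expresses the optimal weighted sensitivity as an operator norm, which has been evaluated for rational weights [11,12]; see also [13]. The weight needed here is irrational and has jumps. To my knowledge, its norm has not been evaluated before.

The aim of this paper is to replace (1) and (2) with sharp constraints for stable scalar plants. The operator of the two-level weight is diagonalized explicitly, and three results follow.

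- **Theorem 1** gives the exact limit $\kappa(\alpha,M)/\tau$ for a minimum-phase plant with delay, together with an optimal sensitivity function. Unlike (2), the limit has no design-dependent parameter.
- **Theorem 2** adds the roll-off and gives explicit necessary conditions and sufficient conditions. For τ = 0, fixed α and M, and Λ → ∞, the largest ratio $w_\beta/w_\gamma$ is $\frac{\pi\kappa}{2\Lambda}(1+O(\Lambda^{-2}))$. It tends to zero, while the right side of (1) stays above $\log M/\log(M/\alpha)$.
- **Theorem 3** gives a necessary and sufficient test, without roll-off, when simple RHP zeros are added to a delay with $0<\tau w_\beta<\kappa$.

All achievability statements concern the nominal plant and filters of unrestricted order.

The diagonalization uses the commuting differential operator method of Slepian and Pollak [14]. Other operators are treated by this method in [15,16]. Coulomb spheroidal functions and integral relations among them are classical [17,18]. The principle that high frequency attenuation costs low frequency phase is due to Bode [19].

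Section 2 describes the observer. Section 3 proves the constraints. Section 4 evaluates them in two case studies, and Section 5 concludes.

## 2. DISTURBANCE OBSERVER

Let the plant be

$$G(s)=G_n(s)\,(1+\Delta W(s))\,\Theta(s),\qquad \Theta(s)=B(s)e^{-\tau s},\quad\tau\ge0 .$$

Here $G_n$ is real rational and proper, with no poles or zeros in the closed RHP. The model error ΔW is stable and proper. The factor B is a stable real rational all-pass function with B(0) = 1, and it carries the RHP zeros.

The DOB subtracts the estimate $Q(G_n^{-1}y-\Theta_nu)$ from the control input u, where y is the output and Q is a stable LPF. The choice $\Theta_n=1$ gives the conventional DOB of [3]. The choice $\Theta_n=\Theta$ gives the usual compensated DOB (cf. [20]). The inner-loop transfer functions are

$$L=\frac{Q(1+\Delta W)\Theta}{1-Q\Theta_n},\qquad S=\frac1{1+L},\qquad T=1-S=\frac{Q(1+\Delta W)\Theta}{1-Q\Theta_n+Q(1+\Delta W)\Theta}.$$

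Let $H^\infty$ denote the bounded analytic functions in the RHP. When the inner-loop is stable, the last denominator has an inverse in $H^\infty$. Hence

$$S=1-\Theta Y,\qquad Y\in H^\infty. \tag{3}$$

A function of the form (3) is called *admissible* for Θ. Two further terms are used.

- A specification is *feasible* if some admissible S satisfies it. If it is infeasible, then no stable DOB loop satisfies it, whatever Q, $\Theta_n$ and Δ are.
- It is *realizable* if, for every r, it is satisfied by $S=1-\Theta Q$ for some stable real rational Q with Q(0) = 1 and relative degree at least r. This is the DOB with Δ = 0 and $\Theta_n=\Theta$. For a minimum-phase plant without delay, it is the conventional structure.

## 3. BANDWIDTH CONSTRAINTS OF DISTURBANCE OBSERVER

Let 0 < α < 1 < M. The performance and robustness specification is

$$|S(jw)|\le\alpha\quad(|w|\le w_\beta),\qquad \|S\|_\infty\le M. \tag{A}$$

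For an integer n ≥ 1, 0 < δ ≤ 1/2 and $w_\gamma>w_\beta$, the roll-off specification is

$$|L(jw)|\le\ell(w):=\delta\,(w_\gamma/|w|)^n\quad(|w|\ge w_\gamma), \tag{B}$$

which is read as $|T|\le\ell|S|$. Boundary inequalities hold almost everywhere.

Smirnov's maximum principle [21] is used in the following form. If X is in $H^2$ or $H^\infty$, O is a bounded outer function, and $|X|\le C|O|$ on the imaginary axis, then $X/O\in H^\infty$ and $\|X/O\|_\infty\le C$.

Put $N=M-M^{-1}$ and introduce

$$Z=\frac{M(1-S)}{M^2-S},\qquad\text{so that}\qquad 1-S=\frac{(M^2-1)Z}{M-Z},\qquad \frac1Z=M+\frac NL. \tag{4}$$

This Möbius map takes the disc |S| ≤ M onto the disc |Z| ≤ 1. Thus S is admissible with $\|S\|_\infty\le M$ if and only if Z = ΘU with $U\in H^\infty$ and $\|U\|_\infty\le1$.

Define $a_\pm(x)=0$ for x < 1, and for x ≥ 1 define

$$a_+(x)=\log\Big(\frac{Nx^n}\delta+M\Big),\qquad a_-(x)=\log\max\Big\{1,\frac{Nx^n}\delta-M\Big\}. \tag{5}$$

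For |Z| ≤ 1 and $x=|w|/w_\gamma\ge1$, the last identity in (4) gives

$$|Z|\le e^{-a_+(x)}\ \Longrightarrow\ |L|\le\ell\ \Longrightarrow\ |Z|\le e^{-a_-(x)}. \tag{6}$$

The first lemma converts an admissible function into a filter.

***Lemma 1:*** Let $S=1-\Theta Y$, where $Y\in H^\infty$ is real on the real axis and continuous up to every finite point of the imaginary axis. Assume $\|S\|_\infty<M$, and $|S(jw)|<\alpha$ for $|w|\le w_\beta$. Then (A) is realizable. If also $|Z(jw)|\le\rho e^{-a_+(|w|/w_\gamma)}$ for $|w|\ge w_\gamma$, with ρ < 1, then (A) and (B) are jointly realizable.

*Proof:* We may assume r ≥ n. Three small changes are made.

First, multiply Z by $(1+\eta s)^{-r-1}$. This does not increase |Z|, and the factor tends to 1 uniformly on the band as η → 0. The hypotheses therefore persist for small η > 0. Now $(1+s)^rY$ is continuous on the closed RHP and vanishes at infinity.

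Under the additional hypothesis, (4) gives $|T|\le\rho\ell|S|$, and hence |S| ≥ 2/3, for $|w|\ge w_\gamma$. So (B) keeps a margin under any change of T that is bounded by a sufficiently small multiple of $|1+jw|^{-r}$.

Second, let $H=\frac{\eta'}{s+\eta'}(1+s)^{-r}$, and replace Y by Y + SH. Then S becomes $S(1-\Theta H)$, so Y(0) = 1. Since $|1-\Theta(jw)(1+jw)^{-r}|\le C|w|$, we have

$$\Big\|1-\Theta H-\frac s{s+\eta'}\Big\|_\infty\le C\eta'.$$

Thus |S| grows at most by the factor $1+C\eta'$. For $|w|\ge w_\gamma$, the change of T is $O(\eta')|1+jw|^{-r}$. All margins persist for small η′ > 0.

Third, $(1+s)^rY$ belongs to the disc algebra in the variable (1−s)/(1+s). Approximate it uniformly by a real polynomial in that variable, with value 1 at s = 0. Dividing this polynomial by $(1+s)^r$ gives Q. ∎

### 3.1. Plant with Time-Delay

For c, ν > 0, consider the bounded solutions of the Coulomb spheroidal equation

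$$-\big((1-y^2)\varphi'\big)'+(c^2y^2-2\nu cy)\,\varphi=\chi\varphi,\qquad -1<y<1. \tag{7}$$

This is the Legendre operator with a polynomial potential, and the following facts are standard [17,22].

- The eigenvalues $\chi_0<\chi_1<\cdots$ are simple. The real normalized eigenfunctions $\varphi_m$ form an orthonormal basis of $L^2(-1,1)$.
- Both Frobenius exponents at y = ±1 are zero. Each $\varphi_m$ is entire, and $\varphi_m(\pm1)\ne0$.
- The function $\varphi_0$ can be taken positive on [−1,1]. It is real-analytic in (y,c,ν), and it is constant at c = 0.

Define

$$\mu_m=\frac{\varphi_m(1)}{\varphi_m(-1)},\qquad \mu(c,\nu)=\mu_0,\qquad V(s)=\exp\Big(2\nu\arctan\frac1s\Big). \tag{8}$$

In the RHP, $1\le|V|\le e^{\pi\nu}$. The function V is continuous up to the imaginary axis except at ±j. Its modulus there is $e^{\pi\nu}$ for |w| < 1 and 1 for |w| > 1.

Identify $H^2$ with $L^2(0,\infty)$ by the Laplace transform. Since V is analytic at infinity and V(∞) = 1, it acts as $Vf=f+k*f$, where the causal kernel k is the restriction of an entire function. Put t = 2c, and let $P_t$ denote truncation to [0,t]. On that interval, set

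$$f_m(x)=c^{-1/2}\varphi_m(1-x/c),\qquad \check f_m(x)=f_m(t-x),\qquad F_m(s)=\int_0^te^{-sx}f_m(x)\,dx .$$

Both $\{f_m\}$ and $\{\check f_m\}$ are orthonormal bases of $L^2(0,t)$. The transform of $\check f_m$ is $e^{-ts}F_m(-s)$.

***Lemma 2:*** For every m, $P_tVf_m=\mu_m\check f_m$.

*Proof:* By (7), the entire function $f=f_m$ satisfies

$$\mathcal D_\nu f:=\big(x(t-x)f'\big)'+\big[x(t-x)+\nu(t-2x)+\chi_m-c^2\big]f=0 .$$

Reflection gives $\mathcal D_{-\nu}\check f_m=0$.

Associate with an entire function f the formal series $X=\sum_{i\ge0}f^{(i)}(0)s^{-i-1}$. Multiplication by x corresponds to −d/ds, differentiation to $sX-f(0)$, and $f+k*f$ to VX. With $p=1+s^2$, the function $\mathcal D_\nu f$ therefore corresponds to $-\mathcal M_\nu X$, where

$$\mathcal M_\nu X=(pX')'+(tp-2\nu)X'+(ts-\nu t-\chi_m+c^2)X .$$

From $pV'=-2\nu V$ we obtain

$$\big(p(VX)'\big)'+2\nu(VX)'=V\big[(pX')'-2\nu X'\big],\qquad p(VX)'+\nu VX=V\big[pX'-\nu X\big].$$

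Hence $\mathcal M_{-\nu}(VX)=V\mathcal M_\nu X$. So the entire function $g=f_m+k*f_m$ satisfies $\mathcal D_{-\nu}g=0$.

A solution of this equation that is analytic at x = 0 is determined by its value there. Since $g(0)=f_m(0)=\mu_m\check f_m(0)$, we get $g=\mu_m\check f_m$. ∎

***Lemma 3:*** We have μ > 1. Moreover, $|F_0(s)|\ge C/(1+|s|)$ in the closed RHP for some C > 0.

*Proof:* Let $\phi(w)=\int_{-1}^1e^{jcwy}\varphi_0(y)\,dy$, so that $F_0(jw)=c^{1/2}e^{-jcw}\phi(w)$. Multiplying (7) by $e^{jcwy}$ and integrating by parts gives

$$\big((1-w^2)\phi'\big)'-2j\nu\phi'+(\chi_0-c^2w^2)\phi=0. \tag{9}$$

If φ had a zero of order i ≥ 1 at w = 1, the lowest order term of (9) would give $i(i+j\nu)=0$. Thus $\phi(1)\ne0$.

Multiply (9) by $\bar\phi$, take the imaginary part, and integrate from 1. For all real w, this gives

$$(w^2-1)\operatorname{Im}(\phi'\bar\phi)+\nu|\phi|^2=\nu|\phi(1)|^2>0. \tag{10}$$

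Therefore $F_0$ has no zeros on the imaginary axis.

Write $A_\pm=\varphi_0(\pm1)$. As w → ∞,

$$\phi=\frac{A_+e^{jcw}-A_-e^{-jcw}}{jcw}+O(w^{-2}),\qquad \phi'=\frac{A_+e^{jcw}+A_-e^{-jcw}}{w}+O(w^{-2}).$$

The limit of (10) is then $A_+^2-A_-^2=c\nu|\phi(1)|^2>0$. This proves μ > 1, that is, $f_0(0)>f_0(t)>0$.

Next,

$$sF_0(s)=f_0(0)-f_0(t)e^{-ts}+\int_0^te^{-sx}f_0'(x)\,dx. \tag{11}$$

Fix c. The integral is O(1/|s|) in the closed RHP, locally uniformly in ν. So $|sF_0|$ is bounded below for large |s|, locally uniformly in ν > 0. By the argument principle, the number of RHP zeros of $F_0$ does not depend on ν > 0.

To count these zeros, take ν ≥ c. The potential in (7) is then strictly decreasing on [−1,1]. The function $(1-y^2)\varphi_0'$ vanishes at both ends, and its derivative changes sign once, from positive to negative. Hence $\varphi_0$ increases and $f_0$ decreases. For Re s > 0, (11) gives

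$$|sF_0(s)-f_0(0)|<f_0(t)+\int_0^t|f_0'|\,dx=f_0(0).$$

So $F_0(s)\ne0$, and the count is zero for every ν > 0. Together with the estimate for large |s|, this proves the lower bound. ∎

The two lemmas give the exact constraint.

***Theorem 1:*** Let B = 1, τ > 0 and $\nu=\pi^{-1}\log(M/\alpha)$. The equation

$$\mu(\kappa/2,\nu)=M \tag{12}$$

has a unique positive root $\kappa=\kappa(\alpha,M)$, which is smooth in (α,M). The specification (A) is feasible if and only if

$$\tau w_\beta\le\kappa(\alpha,M). \tag{13}$$

It is realizable if the inequality is strict. Under (13), in units where $w_\beta=1$ and t = 2c = τ, it is satisfied by the admissible function

$$S_0(s)=\frac{\mu\,e^{-ts}F_0(-s)}{V(s)F_0(s)}. \tag{14}$$

*Proof:* Scale the frequency so that $w_\beta=1$. Then (A) is equivalent to $\|VS\|_\infty\le M$. We first show that

$$\min\{\|VS\|_\infty:\ S\in1+e^{-ts}H^\infty\}=\mu(c,\nu). \tag{15}$$

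*Lower bound.* For admissible S and $g\in L^2(0,\infty)$, causality gives $P_tVSg=P_tVg$. Hence

$$\|P_tVg\|\le\|VS\|_\infty\|g\|. \tag{16}$$

With $g=f_0$, Lemma 2 gives $\|VS\|_\infty\ge\mu$.

*Attainment.* By Lemma 2, $VF_0-\mu e^{-ts}F_0(-s)=e^{-ts}H$ for some $H\in H^2$. Thus $S_0=1-e^{-ts}Y$ with $Y=H/(VF_0)$. By Lemma 3, $Y/(1+s)\in H^2$. Since $f_0$ is real, $|VS_0|=\mu$ on the imaginary axis, so Y is bounded there. Smirnov's principle gives $Y\in H^\infty$. This proves (15).

*Monotonicity.* Let $V_\lambda(s)=V(s/\lambda)$, whose kernel is $\lambda k(\lambda x)$. Rescaling (15) and (16) gives

$$\mu(\lambda c,\nu)\ge\|P_tV_\lambda f_0\|,$$

with equality at λ = 1. Both sides are differentiable in λ, so their derivatives agree at λ = 1. At that point $\partial_\lambda V_\lambda=\frac{2\nu s}{s^2+1}V$, and the first factor is convolution with $2\nu\cos x$. Lemmas 2 and 3 now give

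$$c\,\partial_c\log\mu=2\nu\int_0^t\!\!\int_0^x\cos(x-x')\check f_0(x')\check f_0(x)\,dx'dx=\nu|F_0(j)|^2>0. \tag{17}$$

As c → 0, μ → 1. As c → ∞, (15) and (16) give $\liminf\mu\ge\|V\|_\infty=M/\alpha>M$. Hence (12) has a unique root, and μ ≤ M is equivalent to (13). Smoothness follows from (17) and the implicit function theorem.

*Realization.* If t < κ(α,M), choose $\alpha_1<\alpha$ with $t<\kappa(\alpha_1,M)$. Let $S_1$ be the rescaled function (14) for the delay t, the levels $(\alpha_1,M)$, and the band edge $\lambda=\kappa(\alpha_1,M)/t>1$. In the RHP, $|S_1|\le M/|V_\lambda|$, where V is formed with $\alpha_1$. So $|S_1(jw+\eta)|<\alpha$ for |w| ≤ 1 and small η > 0.

The transform (4) of $S_1(s+\eta)$ has norm at most $e^{-t\eta}<1$. Lemma 1 therefore applies to $S_1(s+\eta)$. ∎

The next lemma brackets κ by elementary functions.

***Lemma 4:*** Let $\kappa_0=\pi\log M/\log(M/\alpha)$. Then $\kappa\ge\kappa_0$. Also, κ ≤ t for every t > 0 such that

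$$b:=t\sqrt{\frac{1+\nu^2}{12}}<\frac\pi2\qquad\text{and}\qquad t\Big(1-\frac b3\tan b\Big)\ge\kappa_0. \tag{18}$$

In particular, $\kappa_0\le\kappa\le1.033\,\kappa_0$ whenever M ≤ 2 and α ≤ 0.1.

*Proof:* The Cauchy–Schwarz inequality gives $|F_0(j)|^2\le t$. Then (17) gives $\log\mu\le\nu t$, and hence $\kappa\ge\nu^{-1}\log M=\kappa_0$.

For the upper bound, it suffices to prove $\log\mu\ge\nu t(1-\frac b3\tan b)$ when b < π/2. Put $p=1-y^2$ and β = νc, so that $3b^2=c^2+\beta^2$. Write $\varphi_0'/\varphi_0=E-D$, with E even and D odd. The function $\sigma(y)=\sqrt{\varphi_0(y)\varphi_0(-y)}$ satisfies σ′/σ = −D. The odd and even parts of the Riccati form of (7) are

$$(pE)'-2pED=-2\beta y,\qquad \Omega:=\frac{(p\sigma')'}\sigma=c^2y^2-\chi_0-pE^2. \tag{19}$$

Differentiating the second equation and using the first gives

$$\Omega'=6b^2y-4pE^2D-2y(E-\beta)^2 .$$

Compare σ with $\sigma_1=\cos by$. Here $\Omega_1:=(p\sigma_1')'/\sigma_1=-b^2p+2by\tan by$, so $\Omega_1'\ge6b^2y$ on [0,1]. The function

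$$J=p(\sigma\sigma_1'-\sigma'\sigma_1)=p\sigma\sigma_1(D-b\tan by)$$

satisfies J(0) = J(1) = 0 and $J'=\sigma\sigma_1(\Omega_1-\Omega)$.

Suppose that J > 0 on a maximal subinterval of (0,1). There D > 0, so $\Omega_1-\Omega$ is nondecreasing. Thus J′ cannot pass from positive to negative values on that subinterval. This is impossible, because J vanishes at both of its ends.

Hence $D\le b\tan by\le Ky$ on [0,1], where K = b tan b. It follows that $\sigma^2(u)/\sigma^2(y)\ge1-K(u^2-y^2)$ for 0 ≤ y ≤ u ≤ 1. The first equation of (19) says $(p\sigma^2E)'=-2\beta y\sigma^2$. Therefore

$$E(y)=\frac{2\beta}{p}\int_y^1u\,\frac{\sigma^2(u)}{\sigma^2(y)}\,du\ge\beta\Big(1-\frac{Kp}2\Big).$$

Finally, $\log\mu=2\int_0^1E\,dy\ge2\beta(1-K/3)$, as required.

For the last claim, take $t=1.033\kappa_0$. If M ≤ 2 and α ≤ 0.1, then $\kappa_0<0.727$. So $b=1.033\sqrt{(\kappa_0^2+\log^2M)/12}<0.3$, and (18) holds. ∎

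### 3.2. Minimum-phase Plant with Roll-off

A delay τ ≥ 0 is allowed in this subsection. Put $\psi=w_\beta/w_\gamma<1$. Let a ≥ 0 be a measurable function on [0,∞) that vanishes near [0,ψ] and satisfies $\int a(x)x^{-2}dx<\infty$. Define

$$h_a(s)=\frac2\pi\int_0^\infty\frac{(s/w_\gamma)\,a(x)}{x^2+(s/w_\gamma)^2}\,dx,$$

$$\vartheta_a(\psi)=\frac{2\psi}\pi\int_0^\infty\frac{a(x)\,dx}{x^2-\psi^2},\qquad \varepsilon_a(\psi)=\frac{M^2\psi^3}{4(M^2-1)}\int_0^\infty\frac{a(x)\,dx}{(x^2-\psi^2)^2}. \tag{20}$$

By the Poisson formula, $e^{-h_a}$ is the outer function with boundary modulus $e^{-a(|w|/w_\gamma)}$. On the band $|w|\le w_\beta$, we have $h_a(jw)=j\vartheta_a(w/w_\gamma)$.

The following lemma exchanges attenuation for delay. It preserves the bound M, and its error in α is cubic in ψ.

***Lemma 5:*** Let S be admissible for $Be^{-\tau s}$ and satisfy (A). Assume $|Z(jw)|\le e^{-a(|w|/w_\gamma)}$ on the imaginary axis. Define $\tilde\tau$ by $\tilde\tau w_\beta=\tau w_\beta+\vartheta_a(\psi)$. Then some $\tilde S$, admissible for $Be^{-\tilde\tau s}$, satisfies (A) with α replaced by $\alpha+\varepsilon_a(\psi)$.

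*Proof:* By Smirnov's principle, $Z=Be^{-\tau s}e^{-h_a}U$ with $\|U\|_\infty\le1$. Put $\tilde Z=Be^{-\tilde\tau s}U$, and define $\tilde S$ by (4). Then $\tilde S$ is admissible and $\|\tilde S\|_\infty\le M$.

At $w=uw_\beta$ with |u| ≤ 1, $\tilde Z$ is a rotation of Z. The size of the angle is

$$|u\vartheta_a(\psi)-\vartheta_a(u\psi)|=\frac{2\psi^3|u|(1-u^2)}\pi\int\frac{a(x)\,dx}{(x^2-\psi^2)(x^2-u^2\psi^2)}\le\frac{\psi^3}4\int\frac{a(x)\,dx}{(x^2-\psi^2)^2},$$

because $|u|(1-u^2)\le2/(3\sqrt3)<\pi/8$.

Along a rotation $Ze^{j\theta}$, (4) gives

$$\frac{dS}{d\theta}=-j\,\frac{(1-S)(M^2-S)}{M^2-1},\qquad \frac{d|S|^2}{d\theta}=\frac{2(|S|^2-M^2)\operatorname{Im}S}{M^2-1}.$$

So |S| changes at a rate of at most $M^2/(M^2-1)$. Multiplying this rate by the angle proves the claim. ∎

Write $\vartheta_\pm$ and $\varepsilon_-$ for the quantities (20) formed with the functions $a_\pm$ of (5).

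***Theorem 2:*** Let B = 1 and τ ≥ 0, and impose (A) and (B) together.

(i) If they are feasible and $\alpha+\varepsilon_-(\psi)<1$, then

$$\tau w_\beta+\vartheta_-(\psi)\le\kappa\big(\alpha+\varepsilon_-(\psi),M\big). \tag{21}$$

(ii) They are realizable if

$$\tau w_\beta+\vartheta_+(\psi)<\kappa(\alpha,M). \tag{22}$$

(iii) Let $\Lambda=n+\log(N/\delta)$, and let $w_\beta^*$ be the supremum of the feasible $w_\beta<w_\gamma$. As Λ → ∞,

$$w_\beta^*=\frac{\kappa(\alpha,M)}{\tau+\dfrac{2\Lambda}{\pi w_\gamma}}\,\big(1+O(\Lambda^{-2})\big). \tag{23}$$

The implied constant and the threshold for Λ depend only on α and M. The supremum of the realizable $w_\beta$ satisfies the same formula.

*Proof:* (i) By (6), Lemma 5 applies with $a=a_-$. Theorem 1, applied to $\tilde S$, gives (21).

(ii) Choose $x_1\in(\psi,1)$. Let a be the continuous function that is zero on $[0,x_1]$, linear on $[x_1,1]$, and equal to $a_+$ on [1,∞). If $x_1$ is close to 1 and $\alpha_1<\alpha$ is close to α, then (22) gives

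$$\theta_0:=\tau w_\beta+\vartheta_a(\psi)<\kappa(\alpha_1,M).$$

Since a is Lipschitz, $h_a$ extends continuously to the imaginary axis.

Let $S_1$ be the rescaled function (14) for the delay 1, the levels $(\alpha_1,M)$, and the band edge $\kappa(\alpha_1,M)$. Its transform (4) is $e^{-s}U_1$ with $\|U_1\|_\infty\le1$. Define

$$S(s)=S_1(\zeta(s)),\qquad \zeta(s)=\tau s+h_a(s)+\eta .$$

The map ζ sends the closed RHP into Re ζ ≥ η. It sends the band into $\eta+j[-\theta_0,\theta_0]$. As in the last step of Theorem 1, |S| < α on the band for small η > 0. Moreover,

$$Z=e^{-\tau s}\,e^{-\eta}\,e^{-h_a}\,U_1(\zeta).$$

Thus Lemma 1 applies with $\rho=e^{-\eta}$.

(iii) For x ≥ 1, put $\ell=\delta x^{-n}$. The differences $a_\pm-\log(N/\ell)$ are

$$\log(1+M\ell/N)\qquad\text{and}\qquad\log\max\{\ell/N,\,1-M\ell/N\}.$$

Both are Lipschitz functions of ℓ ∈ [0,1/2] that vanish at 0, so both are O(ℓ). Also $\int_1^\infty\log(N/\ell)\,x^{-2}dx=\Lambda$. The product $\Lambda\delta/n=\delta+\delta\log(N/\delta)/n$ is bounded. Hence

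$$\Lambda_\pm:=\int_1^\infty\frac{a_\pm(x)}{x^2}\,dx=\Lambda+O(\delta/n)=\Lambda+O(\Lambda^{-1}).$$

From (20),

$$\frac{2\psi\Lambda_\pm}\pi\le\vartheta_\pm(\psi)\le\frac{2\psi\Lambda_\pm}{\pi(1-\psi^2)}. \tag{24}$$

Let $w_0$ be the leading term of (23). If $w_\beta\le2w_0$, then $\psi\le\pi\kappa/\Lambda$. Uniformly in this range,

$$\tau w_\beta+\vartheta_\pm=\kappa\,\frac{w_\beta}{w_0}\big(1+O(\Lambda^{-2})\big),\qquad \varepsilon_-=O(\psi^3\Lambda)=O(\Lambda^{-2}).$$

Since κ is smooth, $\kappa(\alpha+\varepsilon_-,M)=\kappa\,(1+O(\Lambda^{-2}))$.

Choose C = C(α,M) large, and then take Λ large. Condition (22) holds at $w_\beta=w_0(1-C\Lambda^{-2})$, and condition (21) fails at $w_\beta=w_0(1+C\Lambda^{-2})$. Enlarging $w_\beta$ only strengthens (A), so all larger values are infeasible too. ∎

Formula (23) puts three design costs on one scale. One more order of roll-off costs asymptotically as much as dividing δ by e, or as adding a delay of $2/(\pi w_\gamma)$. For τ = 0, the right side of (1) exceeds the true limit by a factor of order Λ.

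### 3.3. Plant with RHP Zeros

Scale the frequency so that $w_\beta=1$. Keep $\nu=\pi^{-1}\log(M/\alpha)$ and t = 2c = τ. A function that is admissible for $Be^{-ts}$ is also admissible for $e^{-ts}$, so (A) is infeasible when t > κ. The next theorem treats 0 < t < κ.

Sarason's theorem [10] is used in the following form. Let Θ be inner and $\mathcal K=H^2\ominus\Theta H^2$. For $V\in H^\infty$, the minimum of $\|V-\Theta Y\|_\infty$ over $Y\in H^\infty$ is attained. It equals the norm of the restriction to $\mathcal K$ of the adjoint multiplication operator $V^*$.

***Theorem 3:*** Let B have simple zeros $z_1,\dots,z_l$ in the open RHP, and let 0 < t < κ(α,M). Define

$$d_m(z)=M^2e^{-tz}F_m(-z)-\mu_mV(z)F_m(z),$$

$$\Pi_{ik}=\frac{M^2-V(z_i)\overline{V(z_k)}}{z_i+\bar z_k}-\sum_{m=0}^\infty\frac{d_m(z_i)\overline{d_m(z_k)}}{M^2-\mu_m^2}. \tag{25}$$

Then (A) is feasible if and only if the l × l matrix Π is positive semidefinite. It is realizable if Π is positive definite.

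*Proof:* Lemma 2, (15) and (16) give $|\mu_m|\le\mu<M$. Parseval's identity shows that $d_m(z_i)$ is square summable in m. So the series converges.

Since V is invertible in $H^\infty$, Sarason's theorem shows that (A) is feasible if and only if $M^2\|g\|^2-\|V^*g\|^2\ge0$ on $\mathcal K$. The elements of $\mathcal K$ are

$$g=\sum_mx_m\check f_m+\sum_i\xi_ie_i,\qquad e_i(x)=e^{-\bar z_ix}\quad(x>0),$$

with $(x_m)$ square summable. We have $V^*e_i=\overline{V(z_i)}e_i$. Also, $V^*$ leaves $L^2(0,t)$ invariant, so Lemma 2 gives $V^*\check f_m=\mu_mf_m$. The quadratic form therefore equals

$$\sum_m(M^2-\mu_m^2)|x_m|^2+2\operatorname{Re}\sum_{m,i}x_m\bar\xi_i\,d_m(z_i)+\sum_{i,k}\bar\xi_i\xi_k\frac{M^2-V(z_i)\overline{V(z_k)}}{z_i+\bar z_k}.$$

Completing the squares shows that its minimum over $(x_m)$ is $\xi^*\Pi\xi$. This proves the first claim.

If Π is positive definite, the form is coercive in (x,ξ). It stays coercive when V is replaced by $V_\lambda$ with λ > 1 close to 1. Indeed, the kernel of $V_\lambda$ on [0,t] and the values $V_\lambda(z_i)$ vary continuously with λ. Hence there is an admissible $S_1=1-\Theta Y_1$ with $\|V_\lambda S_1\|_\infty<M$. Averaging $Y_1(s)$ with $\overline{Y_1(\bar s)}$ makes it real.

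The function $S(s)=1-\Theta(s)e^{-t\eta}Y_1(s+\eta)$ differs uniformly from $S_1(s+\eta)$ by O(η), because B′ is bounded in the RHP. For small η > 0, it satisfies the hypotheses of Lemma 1. ∎

The first term of (25) is the classical Pick matrix. For one real zero, its nonnegativity is the Poisson constraint V(z) ≤ M. The series is the exact additional cost of the delay.

Theorem 3 of [3] also assumes $|T|\le\alpha_\gamma$ above $w_\gamma$. If $\alpha_\gamma<M-1$, then (4) shows that Lemma 5 applies with a equal to the constant

$$a_0=\log\frac{M^2-1-\alpha_\gamma}{M\alpha_\gamma}$$

on [1,∞) and zero elsewhere. At $\psi=\pi\kappa/a_0$, we have $\vartheta_a\ge2\kappa$, and $\varepsilon_a\to0$ as $\alpha_\gamma\to0$. For fixed α and M, Theorem 1 therefore forces $w_\beta/w_\gamma=O(1/\log(1/\alpha_\gamma))$. The Poisson estimate in [3] contains $\alpha_\gamma$ only through $\log(1+\alpha_\gamma)$, so it does not detect this decay.

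Table 1 collects the results.

**Table 1: Constraints on the attenuation bandwidth**

| Case | Necessary for every DOB | Sufficient for realizability |
|---|---|---|
| Delay | $\tau w_\beta\le\kappa$ | $\tau w_\beta<\kappa$ |
| Roll-off, τ ≥ 0 | (21), when $\alpha+\varepsilon_-<1$ | (22) |
| Simple RHP zeros, $0<\tau w_\beta<\kappa$ | Π ⪰ 0 | Π ≻ 0 |

## 4. CASE STUDIES

Both studies use α = 0.1 and M = 2. The numbers are evaluations of the proved inequalities, and no simulation is involved.

### 4.1. Plant with Time-Delay

Take the delay τ = 0.01 s of Section 4.2 in [3]. Lemma 4 gives 0.726 < κ < 0.751. An attenuation band of 72.6 rad/s is therefore realizable, and no linear DOB reaches 75.1 rad/s.

For comparison, the conventional first order DOB with cut-off g and Δ = 0 has $S=s/(s+ge^{-\tau s})$. Stability requires gτ < π/2, and $|S(jw)|\le0.1$ requires w ≤ g/9. Its attenuation band is thus below 17.5 rad/s, which is less than a quarter of the limit.

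### 4.2. Minimum-phase Plant

Take τ = 0, δ = 0.1 and $w_\gamma=100$ rad/s, so that Λ = n + log 15. From (5),

$$\Lambda_+\le\Lambda+\frac{2}{15(n+1)},\qquad \Lambda_-\ge\Lambda-\frac2{13(n+1)},\qquad \varepsilon_-\le\frac{\psi^3}{3(1-\psi^2)^2}\Big(\frac{\log15}3+\frac n9\Big).$$

Table 2 follows from (21), (22) and (24). At its infeasible entries, $\varepsilon_-<0.008$ for n = 2 and $\varepsilon_-<0.003$ otherwise. Lemma 4 gives κ(0.108,2) ≤ 0.771 and κ(0.103,2) ≤ 0.759.

**Table 2: Values of $w_\beta$ in rad/s**

| n | Realizable by (22) | Infeasible by (21) | Upper bound (1) |
|---|---|---|---|
| 2 | 22.7 | 26.1 | 28.1 |
| 4 | 16.4 | 17.9 | 24.8 |
| 8 | 10.5 | 11.2 | 23.9 |
| 16 | 6.0 | 6.4 | 23.5 |

### 4.3. Comments on Conservatism

The bounds (1) and (2) use the roll-off only to estimate the tail of the integral of log|S|. They do not use the phase lag that a small loop gain forces inside the band. Lemma 5 recovers that lag, and Theorem 1 gives its exact cost.

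The results have four limits.

- For small Λ there is a gap between (21) and (22). It is not claimed that (21) improves (1) for every choice of parameters.
- The filters of Lemma 1 may have zeros and high order. The upper bounds also apply to all-pole filters and to uncompensated observers, but those restricted designs may not reach them.
- The upper bounds hold for each model error Δ. Realizability is proved only for Δ = 0, and one filter serving a whole uncertainty set may need a smaller band.
- Unstable plants, which are the subject of Theorem 4 in [3], are not treated.

## 5. CONCLUSION

For a stable minimum-phase plant with delay τ, the largest band on which a linear DOB can keep the sensitivity below α, with peak at most M, is κ(α,M)/τ. The constant is determined by one spheroidal eigenfunction. When M ≤ 2 and α ≤ 0.1, it lies within 3.3% of $\pi\log M/\log(M/\alpha)$.

The same constant governs the roll-off constraint, with relative error $O(\Lambda^{-2})$ for fixed α and M. This replaces the bound in Theorem 1 of [3] with an asymptotically exact one. The remaining eigenfunctions give an exact test when simple RHP zeros are added to a delay with $0<\tau w_\beta<\kappa$. Sharp constraints for a prescribed filter order, or for a whole uncertainty set, are left open.
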